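# Coverage, Continuity and Shear: the Minimal Energy of the Elastic Net at Long Interaction Range

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background.** The elastic net (EN) describes the cortical maps of position and orientation as minimizers of an energy. Keil and Wolf compared several families of planforms in a cubic expansion about the pattern formation threshold. For the two classical stimulus ensembles they found periodic optima, namely orientation stripes and square pinwheel crystals, with little influence of retinotopic distortions.

**Results.** We study the untruncated energy on all maps of an arbitrarily large periodic cortex. For every finite retinotopic stiffness, stripes with uniform retinotopy are beaten by a herringbone of sheared stripes. At sufficiently long interaction range, and under a lower bound on the retinotopic stiffness, we determine the minimal energy exactly, from threshold to a finite distance beyond it. This holds for bounded, strictly sub-Gaussian ensembles, including both classical ones. In this regime stripes are the only optima if retinotopy is fixed, and no periodic map is optimal if retinotopy is variable. We also identify two regimes in which maps of small amplitude are not optimal even at threshold.

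**Conclusions.** In the regime solved here, the optimum is periodic only for rigid retinotopy. Otherwise the minimal energy is approached by herringbones whose domains grow with the cortex.

## Introduction

Durbin and Mitchison proposed that the maps of the primary visual cortex balance the coverage of a stimulus space against the continuity of its representation [1]. Their model, the elastic net, has an explicit energy. Since the layout of orientation maps obeys quantitative laws shared by distant species [2], the proposal can be tested once the minimizers of this energy are known.

The most complete analysis is that of Keil and Wolf [3]. They derived amplitude equations near threshold and compared stripes, rhombic pinwheel crystals and essentially complex planforms. For the circular and uniform stimulus ensembles, the best candidate was a square crystal at short interaction range and a stripe pattern at long range, for fixed and variable retinotopy alike. Aperiodic planforms won for ensembles with a large fourth moment. Work on related cortical models uses the same method [4,5].

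Such a comparison truncates the energy, assumes that the optimum has small amplitude, and excludes patterns that differ from one region to another. To our knowledge, no global minimizer of the continuum EN has been identified rigorously in the pattern forming regime.

Here we work without these three restrictions. We first show that retinotopic shear always lowers the energy of stripes. We then prove that, at long interaction range and for sufficiently stiff retinotopy, sheared stripes give the exact minimal energy. This proves the stripe prediction of [3] at long range for fixed retinotopy, and changes it for variable retinotopy. Finally, we give conditions under which the optimum at threshold cannot be small. All proofs are in the Methods section.

## Results and Discussion

### Model definition

We use the model of [3], with activation width $\sigma$ and continuity parameters $\eta\in(0,1)$ for orientation and $\eta_r\in(0,\infty]$ for retinotopy. The orientation stimuli $s_z\in\mathbb C\cong\mathbb R^2$ have a rotation invariant law with $\langle|s_z|^2\rangle=2$, and $s_4=\langle|s_z|^4\rangle-4$. The *circular* ensemble has $|s_z|=\sqrt2$. The *uniform* ensemble is uniform on $|s_z|\le2$.

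We measure positions and features in units of $\sigma$ and put
$$s=s_z/\sigma,\qquad \varphi=\arg s,\qquad \varepsilon=\eta/\sigma^2,\qquad \mu=\eta_r/\sigma^2 .$$
A map assigns to each cortical point $y$ a receptive field center $X(y)\in\mathbb R^2$ and an orientation selectivity $u(y)\in\mathbb C$. Let $G$ be the standard Gaussian density on $\mathbb R^2$, and set
$$h(w,s)=e^{s\cdot w-|w|^2/2},\qquad f(x,s)=\int G(x-X(y))\,h(u(y),s)\,dy .$$
Up to an additive constant and a factor $\sigma^2$, the EN energy per unit area is $\mathcal E=\mathcal C+\mathcal R$, where
$$\mathcal C=-\operatorname{av}_x\langle\ln f\rangle,\qquad \mathcal R=\operatorname{av}_y\Big[\frac\varepsilon2|\nabla u|^2+\frac\mu2\big(|\nabla X|^2-2\big)\Big].\tag{1}$$
Here $\operatorname{av}$ is the spatial mean. *Fixed retinotopy*, $\eta_r=\infty$, means that $X(y)=y$ and the last term is absent. The unselective state $X=y$, $u=0$ has energy zero. It is linearly unstable for
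$$\sigma<\sigma^*(\eta)=\sqrt{1-\eta+\eta\ln\eta}.$$
The interaction range relative to the column spacing is $\sigma/\Lambda=\sqrt{\ln(1/\eta)}/2\pi$ [3], so long range means small $\eta$.

A *sheared map* is a pair $(X,u)\in H^1_{\rm loc}$ such that $u$ and $X-\bar By$ are periodic on a common lattice, for some matrix $\bar B$ with $\det\bar B=1$. It is a *periodic map* if $\bar B=I$. Folds of $X$ and pinwheels of $u$ are allowed.

Let $E_L$ be the infimum of $\mathcal E$ over periodic maps with lattice $L\mathbb Z^2$. Let $E_*$ be the infimum over periodic maps with any lattice. A periodic map is *optimal* if its energy is $E_*$. We will see that $E_L\to E_*$, so $E_*$ is the minimal energy density of a large cortex.

### Orientation stripes and relaxed stripes

Consider
$$X=\bar By+x_0,\qquad u=\sqrt a\,e^{ik\cdot X},\qquad |k|^2=\kappa,\qquad\det\bar B=1 .\tag{2}$$
The coverage term does not depend on $\bar B$. With $t=e^{-\kappa/2}$ and the modified Bessel functions $I_n$, it equals
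$$\mathcal C_{\rm st}(a,\kappa)=U(a)-\Big\langle\ln\Big(1+2\sum_{n\ge1}t^{n^2}\frac{I_n(|s|\sqrt a)}{I_0(|s|\sqrt a)}\cos n\varphi\Big)\Big\rangle,\tag{3}$$
where $U(a)=a/2-\langle\ln I_0(|s|\sqrt a)\rangle$.

The continuity term is smallest when $\bar B^T(\mu I+\varepsilon a\,k\otimes k)\bar B$ is a multiple of $I$. We then call (2) *relaxed stripes*. Their energy is
$$E_{\rm st}(a,\kappa)=\mathcal C_{\rm st}(a,\kappa)+W(a\kappa),\qquad W(b)=\sqrt{\mu^2+\varepsilon\mu b}-\mu .\tag{4}$$
For fixed retinotopy, $\bar B=I$ and $W(b)=\varepsilon b/2$.

### The impact of retinotopic shear

Periodic boundary conditions forbid a uniform shear. They do allow two opposite shears in alternating bands, an arrangement we call a *herringbone*.

**Theorem 1.** *Let the ensemble and the parameters be arbitrary. Every Lipschitz sheared map satisfies $E_L\le\mathcal E(X,u)+O(1/L)$. In particular, $E_L\to E_*$.*

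*If $\eta_r<\infty$, every sheared map satisfies*
$$\mathcal E(X,u)\ge E_*+\tfrac12\big(\sqrt{m_1}-\sqrt{m_2}\big)^2,\tag{5}$$
*where $m_1,m_2$ are the eigenvalues of $\operatorname{av}(\mu\nabla X^T\nabla X+\varepsilon\nabla u^T\nabla u)$. Hence, for $\eta_r<\infty$, nonconstant stripes with uniform retinotopy are never optimal.*

For these stripes, the gap in (5) is
$$\tfrac12\big(\sqrt{\mu+\varepsilon a\kappa}-\sqrt\mu\big)^2=\frac{\varepsilon^2\kappa^2}{8\mu}a^2+O(a^3).$$
This is of fourth order in the amplitude, like the energies that amplitude equations compare.

### Exact solution at long interaction range

We call an ensemble *strictly sub-Gaussian* if
$$s_4<4\qquad\text{and}\qquad\langle e^{s_z\cdot w}\rangle<e^{|w|^2/2}\quad\text{for all }w\ne0 .$$
The circular and uniform ensembles qualify. They have $s_4=0$ and $s_4=4/3$, and their moment generating functions are $\sum_m|w|^{2m}/(2^m m!^2)$ and $\sum_m|w|^{2m}/(m!(m+1)!)$.

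**Theorem 2.** *Take either the circular ensemble and any $\sigma_0\in(0,1)$, or a bounded strictly sub-Gaussian ensemble and $\sigma_0<1$ sufficiently close to $1$. There are $\eta_0,p_0>0$ such that the following holds whenever*
$$\eta\le\eta_0,\qquad\sigma_0\le\sigma<\sigma^*(\eta),\qquad\eta\max\{1,(1-\sigma)|\ln\eta|^{p_0}\}\le\eta_r\le\infty .\tag{6}$$

*(a) The function $E_{\rm st}$ has a unique minimizer $(a,\kappa)$. It satisfies $a>0$ and $\kappa=\ln(1/\eta)+O(1)$, and*
$$E_*=E_{\rm st}(a,\kappa).$$

*(b) For fixed retinotopy, the optimal maps are exactly the stripes $u=\sqrt a\,e^{i(k\cdot y+\phi_0)}$ with $|k|^2=\kappa$.*

*(c) For $\eta_r<\infty$, the sheared maps of energy $E_*$ are exactly the relaxed stripes with parameters $(a,\kappa)$. No periodic map is optimal. For $L\ge1$,*
$$c\,L^{-2}\le E_L-E_*\le C\,L^{-1},$$
*with positive constants depending on the parameters.*

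Condition (6) admits any fixed $\eta_r>0$ once $\eta$ is small. It also admits the customary choice $\eta_r=\eta$ in the window $1-|\ln\eta|^{-p_0}\le\sigma<\sigma^*(\eta)$. This window is nonempty for small $\eta$, because $1-\sigma^*$ is of order $\eta|\ln\eta|$.

### Are optimal maps small at threshold?

**Theorem 3.** *Assume one of the following.*

*(i) The ensemble is bounded and*
$$\eta_r<\frac{8\,\eta^2(\ln\eta)^2\,\sigma^*(\eta)^2}{\langle|s_z|^4\rangle\,(1-\eta)^4}.\tag{7}$$
*This holds for the circular ensemble whenever $\eta_r=\eta\ge e^{-2}$.*

*(ii) The ensemble satisfies $\langle e^{s_z\cdot w}\rangle>e^{|w|^2/2}$ for some $w$, as it does whenever $s_4>4$. Moreover, $\eta$ is sufficiently small, depending on the ensemble, and $\eta_r$ is arbitrary.*

*Then there is $c>0$ such that, for $|\sigma-\sigma^*(\eta)|\le c$, every map with $\|u\|_\infty\le c$ has energy at least $E_*+c$.*

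The range $\eta\ge e^{-2}$ includes all $\sigma/\Lambda\le0.225$. For the circular ensemble, the crystal phase of [3] ends near $\sigma/\Lambda=0.12$. Thus, for $\eta_r=\eta$ and close to threshold, Theorem 3 excludes the crystal as an optimum of a large cortex, and Theorem 1 excludes the stripes.

The aperiodic planforms of [3] were reported for $s_4$ above about $6$. By part (ii), for each such ensemble and sufficiently long range, they are beaten near threshold by maps of finite amplitude.

## Discussion

### Comparison to previous studies

The planforms of [3] have spatially constant amplitudes, and the distortions they induce are longitudinal. A herringbone uses a transverse distortion whose wavelength grows with the cortex, so it lies outside that ansatz. Its walls cost $O(1/L)$ per unit area. Our results therefore do not conflict with simulations that reach uniform stripes in small domains.

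Alternating shears are a standard way to relax elastic energies, notably in martensites [6] and nematic elastomers [7]. Theorem 1 applies this construction to the EN. A zigzag rearrangement driven by cortical growth was studied for the EN in [8]. The mechanism here requires no growth.

Exact optimality of stripes has been proved for some isotropic sharp-interface energies with pair interactions [9,10]. Those results do not cover (1), whose interaction is logarithmic and acts through an unknown, possibly folded, change of variables. Our lower bound uses two classical ideas. Coverage is estimated by the convex duality of rate-distortion theory [11], whose relation to deterministic annealing is reviewed in [12]. Continuity is estimated by a calibration [13].

### Open questions

The constants $\eta_0$ and $p_0$ are not explicit. We have not identified the optimum at short interaction range, for $\eta_r=\eta$ far from threshold, or in the regimes of Theorem 3. The exact rate in Theorem 2(c) is also open.

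## Conclusions

Under the hypotheses of Theorem 2, minimizing the full EN energy reduces exactly to minimizing the function (4) of two variables. With variable retinotopy the minimal energy is not attained by a periodic map. It is approached by herringbones that contain no pinwheels away from their walls. This loss of periodicity therefore does not account for the pinwheel-rich maps observed in [2].

## Methods

For a fixed lattice and fixed $\bar B$, the energy is continuous in $H^1$. This follows by dominated convergence, since $|\ln f|\le C(1+|s|^2)$ along a convergent sequence. Infima can therefore be computed on smooth maps.

### Construction of herringbones

We prove Theorem 1. The energy is invariant under separate rotations of the cortex and the visual field. By the singular value decomposition, a Lipschitz sheared map has rotated copies $(X_\pm,u_\pm)$ with mean gradients
$$\bar B_\pm=I\pm\beta\,e_1\otimes e_2,\qquad\beta^2=|\bar B|^2-2 .$$
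The area preserving map $X^0(y)=y+\beta\operatorname{dist}(y_2,L\mathbb Z)e_1$ has these gradients on the two halves of $[0,L]^2$. On each half take a $1$-Lipschitz cutoff $\zeta$ that vanishes on the boundary and equals $1$ at distance at least $1$ from it. Put
$$X=X^0+\zeta\,(X_\pm-\bar B_\pm y),\qquad u=\zeta u_\pm .$$
This defines a periodic map. Its continuity term differs from the original one by $O(1/L)$.

Both $u$ and $X-X^0$ are bounded independently of $L$, so $|\ln f|\le C(1+|s|)$. Suppose $x=X^0(y)$, with $y$ at distance $l$ from the boundary of its half. Let $f_\pm$ belong to the correspondingly translated copy $(X_\pm,u_\pm)$. Gaussian decay gives
$$|\ln f-\ln f_\pm|\le C\min\{1+|s|,\ e^{C|s|-cl^2}\}.$$
The integral of the right side over $l$ is at most $C(1+|s|)^{3/2}$, which has finite mean. Averaging the periodic function $\langle\ln f_\pm\rangle$ over the image of a half gives its mean up to $O(1/L)$. This proves the first assertion. For fixed retinotopy, take $\beta=0$.

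It follows that $E_*$ is a lower bound for the energy of all sheared maps. Now precompose a sheared map with $y\mapsto Ty$, where $\det T=1$. Coverage is unchanged. If $\mathbf m$ is the averaged matrix in the theorem, $\mathcal R$ becomes $\frac12\operatorname{tr}(T^T\mathbf mT)-\mu$. Its minimum over $T$ is $\sqrt{m_1m_2}-\mu$, which proves (5). ∎

### Finite amplitude at threshold

We prove Theorem 3. The density
$$\rho(x)=\int G(x-X(y))\,dy$$
has mean $1$. Since $f\le\rho\,e^{|s|\|u\|_\infty}$ and $\mathcal R\ge0$, Jensen's inequality gives $\mathcal E\ge-\langle|s|\rangle\|u\|_\infty$. The same bound applies to quasiperiodic planforms. It suffices to show that $E_*$ is bounded above by a negative constant near $\sigma^*$.

*(i)* Insert into (3) the expansions
$$\ln I_0(b)=\frac{b^2}4-\frac{b^4}{64}+\dots,\qquad\frac{I_1(b)}{I_0(b)}=\frac b2-\frac{b^3}{16}+\dots,\qquad\frac{I_2(b)}{I_0(b)}=\frac{b^2}8+\dots$$
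For $\kappa=\ln(1/\eta)$ this gives
$$E_{\rm st}=\frac{\sigma^2-\sigma^{*2}}{2\sigma^2}\,a+\Big[\frac{\langle|s_z|^4\rangle(1-\eta)^4}{64\sigma^4}-\frac{\eta^2\kappa^2}{8\eta_r\sigma^2}\Big]a^2+O(a^3).\tag{8}$$
Under (7), this is negative at $\sigma=\sigma^*$ for some $a>0$. Continuity in $\sigma$ and the bound $E_*\le E_{\rm st}$ give the claim.

For the circular ensemble with $\eta_r=\eta$, condition (7) reads
$$\Big(\frac{\sinh(\kappa/2)}{\kappa/2}\Big)^4<\frac{2(e^\kappa-1-\kappa)}{\kappa^2}.$$
The right side exceeds $1+\kappa/3+\kappa^2/12$. Subtract $1+\kappa^2/12$ from the left side and divide by $\kappa$. The result has nonnegative Taylor coefficients, and at $\kappa=2$ it equals $(\sinh^41-4/3)/2<0.29$. So (7) holds for $0<\kappa\le2$.

*(ii)* Let $\sigma=1$. As $\alpha\downarrow0$, the quantity $\alpha^{-1}\langle\ln(1-\alpha+\alpha h(w,s))\rangle$ increases to $\langle h(w,s)\rangle-1>0$. Fix $\alpha$ for which it is positive.

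Take $X=y$ and $u=u_0(ny_1)$. Here $u_0$ is periodic and Lipschitz, has values in the segment $[0,w]$, and equals $w$ and $0$ on fractions of its period close to $\alpha$ and $1-\alpha$. For large $n$, dominated convergence gives $\mathcal C<0$. For this fixed map, $\mathcal C$ is continuous in $\sigma$ and $\mathcal R=O(\eta)$. Since $\sigma^*\to1$ as $\eta\to0$, the claim follows.

Finally, $\langle e^{s_z\cdot w}\rangle\ge1+|w|^2/2+(s_4+4)|w|^4/64$. If $s_4>4$, this exceeds $e^{|w|^2/2}$ for small $w\neq0$. ∎

### Choice of the stripe parameters

The remaining subsections prove Theorem 2. Fix $R$ such that $|s|\le R$ for all $\sigma\ge\sigma_0$.

Constants $c,C>0$ now depend only on the ensemble and on $\sigma_0$. We write $A\lesssim A'$ for $A\le CA'$, and $A\lessapprox A'$ for $A\le C|\ln\eta|^CA'$. We choose $p_0$ large and then $\eta_0$ small. Put $\lambda=\sqrt{\varepsilon/\mu}\le1$.

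The product formula $I_0(b)=\prod_m(1+b^2/j_m^2)$ shows that $U''\ge c$ on $[0,R^2]$. Also $U'(0)=(1-\sigma^{-2})/2$ and $U'(R^2)>0$. For $\sigma\le1$, therefore, $U'$ has a unique zero $a_0<R^2$, and $a_0\lesssim1-\sigma$.

Write $\tau=t^2=e^{-\kappa}$. The second term of (3) is analytic and even in $\sqrt a$ and in $t$, and vanishes when either does. Hence $\mathcal C_{\rm st}=U(a)+a\tau V(a,\tau)$, with $V$ smooth for small $\tau$ and
$$V(a,0)=a^{-1}\big\langle I_1(|s|\sqrt a)^2/I_0(|s|\sqrt a)^2\big\rangle\ge c .$$

Minimize $E_{\rm st}$ on the box $0\le a\le a_0$, $\varepsilon/C_1\le\tau\le C_1\varepsilon$, with $C_1$ a large constant. By (6), $W'(a\kappa)\in[\varepsilon/3,\varepsilon/2]$ on the box. By (8) the minimum is negative, so $a>0$. The formulas
$$\partial_\kappa E_{\rm st}=a\,[W'-\tau\partial_\tau(\tau V)],\qquad\partial_aE_{\rm st}=U'(a)+\kappa W'+O(\varepsilon)$$
exclude the other three sides of the box.

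From now on $(a,\kappa)$ denotes this interior critical point, and $\varepsilon_*=W'(a\kappa)$. Then
$$t^2\asymp\varepsilon,\qquad t^2V(a,0)=\varepsilon_*+O(\varepsilon^2),\qquad|U'(a)|+|a-a_0|\lesssim\varepsilon\kappa .\tag{9}$$

Define
$$H(w,s)=\frac{h(w,s)}{e^{-a/2}I_0(|s|\sqrt a)} .$$
We claim that for $|w|\le R$,
$$\langle H(w,s)\rangle\le1-U'(a)(|w|^2-a)-c\,(|w|^2-a)^2 .\tag{10}$$
The left side is a smooth function $\Phi(b)$ of $b=|w|^2$, with $\Phi(a)=1$ and $\Phi'(a)=-U'(a)$. So the quotient $[1-U'(a)(b-a)-\Phi(b)]/(b-a)^2$ extends continuously in $(\sigma,a,b)$. By compactness and (9), it suffices to show that it is positive at $a=a_0$.

For the circular ensemble this follows from $\Phi(b)=e^{U(a_0)-U(b)}$. In the other case it suffices to check $\sigma=1$, where $a_0=0$ and
$$\Phi=e^{-|w|^2/2}\langle e^{s_z\cdot w}\rangle=1+(s_4-4)b^2/64+O(b^3).$$
Positivity is then the strict sub-Gaussian condition.

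### Transfer to visual space

Assume $\mu<\infty$ until the last subsection. Consider a sheared map with $X\in C^1$ and $u$ Lipschitz. Projecting $u$ onto the disc of radius $R$ does not increase $|\nabla u|$ or any distance $|s-u|$. We may therefore assume $|u|\le R$.

Put $B=\nabla X$ and $J=\det B$. Norms $\|\cdot\|$ and pairings $(\cdot,\cdot)$ refer to real $L^2$ with the spatial mean, and include $\langle\cdot\rangle$ for functions of $s$.

The map $X$ has degree one between two tori of equal area. For a bounded function $w$ on the cortex, define at regular values $x$
$$w^\sharp(x)=\sum_{X(y)=x}\operatorname{sgn}J(y)\,w(y),$$
and set $w^\sharp=0$ elsewhere. Then $1^\sharp=1$ almost everywhere. The area formula and, for Lipschitz $w$, the Piola identity give
$$(w^\sharp,\zeta)=\operatorname{av}\,wJ\zeta(X),\qquad(w^\sharp,\operatorname{div}\Xi)=-\operatorname{av}\,\nabla w\cdot(\operatorname{adj}B)\,\Xi(X).\tag{11}$$

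Set
$$r=2\sqrt a+\varepsilon^{1/8},\qquad\theta=\lambda r+\varepsilon^{1/4}.$$
By (6), $\theta\lesssim|\ln\eta|^{-p_0/2}+\varepsilon^{1/8}$. Every quantity $\lessapprox\theta$ can thus be made as small as needed.

Let $\Pi$ be the projection onto the disc of radius $r$. Let $\chi=\chi_1(|\xi|/\kappa)$ be a Fourier multiplier, where $\chi_1$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$\hat u=\Pi u,\qquad v=\Pi(\hat u^\sharp),\qquad\tilde v=\chi v,\qquad P=\nabla\tilde v,\qquad S=(I+\lambda^2P^TP)^{1/2}.$$
Since $|\nabla^j\tilde v|\lesssim\kappa^jr$ for $j\le2$, each of $\lambda|P|$, $|S-I|$ and $|\nabla S|$ is $\lessapprox\theta$.

For a $2\times2$ matrix $T$, let $T^-=(T-\operatorname{cof}T)/2$ be its anticonformal part. It satisfies $\frac12|T|^2=\det T+|T^-|^2$. Put
$$u_1=\hat u-\tilde v\circ X,\qquad d^2=\lambda^2|\nabla u_1|^2+|(S(X)B)^-|^2 .$$

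**Lemma 1.** *With $p=\lambda P(X)$, $n=\lambda\nabla u_1$ and $\gamma=\sqrt{1+|p|^2}$,*
$$|B|^2\le4J+4d^2,\qquad\tfrac12\big(|B|^2+\lambda^2|\nabla\hat u|^2\big)\ge\gamma J+\gamma^{-1}p:(n\operatorname{adj}B)+\tfrac14d^2 .$$

*Proof.* Let $T=SB$, $j=\det p$ and $\gamma'=\det S=\sqrt{\gamma^2+j^2}\le2$. The first inequality follows from $|B|^2\le|T|^2=2\gamma'J+2|T^-|^2$.

For the second, use $\lambda\nabla\hat u=pB+n$. The left side minus the first two terms on the right equals
$$\tfrac12\Big(1-\frac\gamma{\gamma'}\Big)|T|^2+\frac\gamma{\gamma'}|T^-|^2+\tfrac12|n|^2+n:\big(pB-\gamma^{-1}p\operatorname{cof}B\big).$$
We have $\operatorname{cof}B=S(T-2T^-)/\gamma'$ and $pS^2=\gamma^2p-j\operatorname{cof}p$. Hence the last term is at most $C|p||n|(|j||T|+|T^-|)$ in absolute value. Since $1-\gamma/\gamma'\ge j^2/4$ and $|p|$ is small, the other terms absorb it and leave $d^2/4$. ∎

Call a point $y$ of the cortical torus *simple* if it is the only preimage of $X(y)$. At a regular value with several preimages, at least a third of them have $J<0$. Since $J\ge-d^2$,
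$$\operatorname{av}\big(|J|\,1_{\text{not simple}}\big)\le3\|d\|^2,\qquad\|\hat u^\sharp-v\|_1\le3r\|d\|^2 .\tag{12}$$
Lemma 1, (11) and the Cauchy–Schwarz inequality also give
$$|(w^\sharp,\operatorname{div}\Xi)|\le2\|\nabla w\|\big(\|\Xi\|+\|\Xi\|_\infty\|d\|\big).\tag{13}$$
By mollification, this holds whenever $\Xi$ and $\operatorname{div}\Xi$ are bounded.

To apply (13), note that every radial Schwartz function $\phi$ of integral $1$ satisfies
$$\zeta-\phi*\zeta=\operatorname{div}(\mathbf k_\phi*\zeta),\qquad\mathbf k_\phi(x)=\frac{x}{2\pi|x|^2}\int_{|x'|>|x|}\phi(x')\,dx',\qquad\mathbf k_\phi\in L^1 .\tag{14}$$

### Control of folds and magnification

Let $\Omega$ be the set of simple points with $\frac12\le J\le2$. On $\Omega$ we have $v(X)=\hat u$. Write $\delta_lB=B(\cdot+l)-B$ and $\omega(b)=\min(b^2,|b|)$, and define
$$\mathcal J=\operatorname{av}\big[(J-1)^21_\Omega+(1+|J|)1_{\Omega^c}\big],\qquad\mathcal N=\sup_{l\in\mathbb R^2}\frac{\|\delta_lB\|^2}{1+|l|^2},\qquad D_\rho=\operatorname{av}\omega(\rho-1).$$

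**Lemma 2.** $\mathcal J+\mathcal N\lesssim Z$, *where* $Z=\|d\|^2+\|\nabla S\|^2+D_\rho$.

*Proof. Step 1: oscillation of $B$.* The matrix $\delta_lB$ is the gradient of a periodic function, so its determinant has mean zero. Thus $\|\delta_lB\|^2=2\|(\delta_lB)^-\|^2$. Taking differences of $(S(X)B)^-$ and using that $S-I$ is small, we get
$$\|\delta_lB\|\lesssim\|d\|+\|\delta_l(S\circ X)\,B\| .$$
Lemma 1 gives $|B|^2\le8+4|J|1_{\Omega^c}+4d^2$. With (11), it also gives $\|\nabla(S\circ X)\|^2\lesssim\|\nabla S\|^2+\|d\|^2$. Therefore
$$\mathcal N\lesssim Z+\|S-I\|_\infty^2\,\mathcal J .\tag{15}$$

*Step 2: collapsed regions.* Fix a large absolute constant $l_0$, and consider the points $y$ with $|B(y)|\le1/(2l_0)$. For $|l|\le l_0$, the remainder $X(y+l)-X(y)-B(y)l$ has mean square $\lesssim\mathcal N$. So, outside a set of $y$ of relative area $\lesssim\mathcal N$, at least half of the disc $|l|\le l_0$ is mapped to within distance $1$ of $X(y)$.

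For large $l_0$ this forces $\rho\ge2$ on the unit disc about $X(y)$, and so $(G*1_{\rho\ge2})(X(y))\ge c$. Averaging over $y$ bounds the relative area of these points by $C\operatorname{av}(\rho1_{\rho\ge2})\lesssim D_\rho$.

Put $j_0=1/(32l_0^2)$, and let $\Omega'$ be the set of simple points with $J\ge j_0$ and $|B|^2\le8J$. By Lemma 1, $J<j_0$ implies $d^2\ge j_0$ or $|B|\le1/(2l_0)$. Likewise $|B|^2>8J$ implies $|J|\le d^2$. Together with (12) this gives
$$\operatorname{av}\big[(1+|J|)1_{\Omega'^c}\big]\lesssim Z+\mathcal N .\tag{16}$$

*Step 3: the remaining points.* Let
$$Y(B)=\frac1{\max\{\det B,\ j_0,\ |B|^2/8\}}-1 .$$
This function is bounded, and $|\nabla Y|\lesssim(1+|B|)^{-3}$. Hence
$$(1+|B|^2)\,|Y(B)-Y(B')|\lesssim|B-B'|+|B-B'|^2 .$$
Let $\bar Y$ be a mollification of $Y(B(y))$ at unit scale. Then $\|\nabla\bar Y\|^2\lesssim\mathcal N$. On $\Omega'$ we have $1-J=JY(B)$, and so
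$$|1-J-J\bar Y|\lesssim b+b^2 .\tag{17}$$
Here $b(y)^2$ is the mean of $|\delta_lB(y)|^2$ over $|l|\le1$, so that $\|b\|^2\lesssim\mathcal N$.

Define a bounded function $\zeta$ by $\zeta(X(y))=1/J(y)-1$ for $y\in\Omega'$, and $\zeta=0$ elsewhere. Put $\zeta'=\zeta-G*\zeta$. Then
$$\|\zeta\|^2=\operatorname{av}\,(1-J)\zeta(X)=(\zeta,\rho-1)+(\bar Y^\sharp,\zeta')+\operatorname{av}\,(1-J-J\bar Y)\zeta'(X).$$
The three terms on the right are bounded as follows.

- The first is $\lesssim\|\zeta\|\sqrt{D_\rho}+D_\rho$.
- The second is $\lesssim\sqrt{\mathcal N}(\|\zeta\|+\|d\|)$, by (13) and (14).
- The third is $\lesssim\sqrt{\mathcal N}\|\zeta\|+Z+\mathcal N$, by (16) and (17).

Thus $\|\zeta\|^2=\operatorname{av}[1_{\Omega'}(1-J)^2/J]\lesssim Z+\mathcal N$. With (16) we obtain $\mathcal J\lesssim Z+\mathcal N$. Since $\|S-I\|_\infty$ is small, (15) completes the proof. ∎

### Deviations from a plane wave

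Let $v_\xi$ be the Fourier coefficients of $v$. We use the defects
$$D_u=\big\||u|^2-a\big\|^2,\qquad D_A=\big\||v|^2-a\big\|^2,\qquad D_H=\sum_\xi\min\{(|\xi|^2-\kappa)^2,1\}\,|v_\xi|^2,$$
and write $D=D_A+D_H$ and $D'=D_A+r^2D_H$. By (11),
$$D_A\lesssim D_u+r^4\mathcal J .\tag{18}$$
We also need
$$L_0=\operatorname{av}(|v|^2-a),\qquad L_1=\operatorname{av}(|P|^2-\kappa|\tilde v|^2),\qquad\Sigma=PP^T-\kappa\,(i\tilde v)\otimes(i\tilde v).$$

**Lemma 3.** *The squared norms of $|\tilde v|^2-a$, $\nabla|\tilde v|^2$, $|P|^2-a\kappa$, $\nabla(P^TP)$ and $\Sigma$ are all $\lessapprox D'$.*

*Proof.* We have $\|v-\tilde v\|^2\le D_H$, $\|(\Delta+\kappa)\tilde v\|^2\lessapprox D_H$ and $|\tilde v|\lesssim r$. This gives the first bound. Quadratic expressions in $\tilde v$ and $P$ have spectrum in $|\xi|\le4\kappa$, so each derivative costs at most a factor $4\kappa$. This gives the second.

The next two follow from the identities
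$$|P|^2=\tfrac12\Delta|\tilde v|^2+\kappa|\tilde v|^2-\tilde v\cdot(\Delta+\kappa)\tilde v,$$
$$\operatorname{div}\big(P^TP-\tfrac12|P|^2I\big)=P^T(\Delta+\kappa)\tilde v-\tfrac\kappa2\nabla|\tilde v|^2 .$$
Here we use that a periodic, symmetric, traceless $2\times2$ field $T$ satisfies $\|\nabla T\|^2=2\|\operatorname{div}T\|^2$.

For $\Sigma$, first consider points where $|\tilde v|^2\ge a/2$ and $|P|^2\le2a\kappa$. In the orthonormal frame along $\tilde v$ and $i\tilde v$, the entries of $\Sigma$ that involve the first direction are $\lesssim\sqrt\kappa\,\big|\nabla|\tilde v|^2\big|$. The remaining entry is determined by $\operatorname{tr}\Sigma=|P|^2-\kappa|\tilde v|^2$. At all other points,
$$|\Sigma|\le|P|^2+\kappa|\tilde v|^2\lessapprox\big||\tilde v|^2-a\big|+\big||P|^2-a\kappa\big| .\qquad∎$$

Call a real function $Q(w,s)$ *invariant* if it is unchanged when the same orthogonal transformation acts on $w$ and $s$, and its $w$-derivatives of orders zero to four are $O(1)$ on bounded sets. We write $Q(v)$ for the function $Q(v(x),s)$. Multipliers act on its frequencies $\xi$ in $x$ and $n$ in $\varphi$.

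**Lemma 4.** *Let $m(|\xi|^2,n)$ be real and even in $n$, with $m(n^2\kappa,n)=0$. Suppose that $m$ and its first two derivatives in the first variable are $\lessapprox1$ in absolute value. Then invariant functions $Q_1,Q_2$ satisfy*
$$\|mQ_1(v)\|^2\lessapprox D,\qquad\big|(Q_1(v),mQ_2(v))-\alpha L_1\big|\lessapprox D,$$
*with a number $\alpha$ that does not depend on the map or its lattice.*

*Proof.* The operator $\mathcal L=\Delta-\kappa\partial_\varphi^2$ has symbol $n^2\kappa-|\xi|^2$. Invariance gives
$$\mathcal LQ(\tilde v)=\nabla_wQ\cdot(\Delta+\kappa)\tilde v+\nabla_w^2Q:\Sigma,$$
so $\|\mathcal LQ(\tilde v)\|^2\lessapprox D$. Since $\|Q(v)-Q(\tilde v)\|^2\lesssim D_H$, the first claim follows, for $v$ and for $\tilde v$. As $m$ is self-adjoint, replacing $v$ by $\tilde v$ changes the pairing by $\lessapprox D$.

Now expand $m$ to first order at $|\xi|^2=n^2\kappa$. The remainder contributes $\lessapprox\|\mathcal LQ_1(\tilde v)\|\,\|\mathcal LQ_2(\tilde v)\|\lessapprox D$. The linear term contributes $-(Q_3(\tilde v),\mathcal LQ_2(\tilde v))$, where $Q_3$ is $Q_1$ with the angular multiplier $m'(n^2\kappa,n)$ applied. After integration by parts this equals $\operatorname{av}\mathbf A(\tilde v):\Sigma$, where $\mathbf A$ is the symmetric part of $\langle\nabla_wQ_3\otimes\nabla_wQ_2\rangle$.

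The tensor $\mathbf A$ is equivariant under $O(2)$ and has $C^2$ norm $\lessapprox1$. Hence $\mathbf A(w)=\alpha_1(|w|^2)I+\alpha_2(|w|^2)\,w\otimes w$, with $\operatorname{Lip}\alpha_1+\sup|\alpha_2|\lessapprox1$. Therefore
$$\mathbf A(\tilde v):\Sigma=\alpha_1(|\tilde v|^2)\big(|P|^2-\kappa|\tilde v|^2\big)+\tfrac14\alpha_2(|\tilde v|^2)\big|\nabla|\tilde v|^2\big|^2 .$$
Lemma 3 gives the second claim with $\alpha=\alpha_1(a)$. ∎

### The dual variable and the error terms

For a function $Q$ of $s$, let $Q_0$ be its mean over $\varphi$, and put $Q^\circ=Q-Q_0$. Let $H^{(n)}$ be the part of $H$ with angular frequencies $\pm n$. Define
$$F(w,s)=1+\sum_{n\ge1}t^{n^2}H^{(n)}(w,s),\qquad\Gamma=1/F .$$
For $|w|^2=a$, formula (3) reads $\mathcal C_{\rm st}=U(a)-\langle\ln F\rangle$. There are invariant functions $F_2,\Gamma_2$ with
$$F^\circ=tH^{(1)}+t^2F_2,\qquad\Gamma^\circ=-tH^{(1)}+t^2\Gamma_2 .\tag{19}$$
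The functions $\Gamma_0-1$, $(\ln F)_0$ and $(F^\circ\Gamma^\circ)_0$ are radial in $w$ and $O(\varepsilon)$ in $C^4$. As functions of $|w|^2$ they are therefore $O(\varepsilon)$ in $C^2$.

We cap the Gaussian multiplier at low frequencies. Fix a smooth nondecreasing function $\vartheta(b)\le b$ that equals $b$ for $b\le1$ and is constant for $b\ge2$. Put
$$M(\xi)=\kappa t\,\vartheta\Big(\frac{e^{-|\xi|^2/2}}{\kappa t}\Big),\qquad K(\xi)=e^{|\xi|^2/2}M(\xi).$$
Then $0\le K\le1$, $K=1$ for $|\xi|^2\ge\kappa$, and
$$M/t\ge\min\{e^{-(|\xi|^2-\kappa)/2},\kappa\}.\tag{20}$$
The symbols $M/t$ and $K-1$ have $H^2(\mathbb R^2)$ norm $\lessapprox1$, so their kernels have $L^1$ norm $\lessapprox1$.

For $n\ne0$ put $\mathcal M=M-t^{n^2}$ and $\mathcal K=K-1$, and let both vanish for $n=0$. Lemma 4 applies to $\mathcal M/t$ and to $\mathcal K$.

Let $g_*(|s|)$ be the value of $\Gamma_0$ at $|w|^2=a$. The dual variable is
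$$g=g_*+K\Gamma^\circ(v).$$
It satisfies $|g-1|\lessapprox t$. Moreover,
$$g-\Gamma(v)=g_*-\Gamma_0(v)+\mathcal K\Gamma^\circ(v),\qquad\|g-\Gamma(v)\|^2\lessapprox\varepsilon D .\tag{21}$$

From now on $f$ is formed with $H$ in place of $h$, so that $\mathcal C=U(a)-\operatorname{av}\langle\ln f\rangle$. With $\psi(b)=b-1-\ln b\ge0$ and $\nu=\min(\mu,\sqrt\varepsilon)$, put
$$\Psi=\operatorname{av}\langle\psi(fg)\rangle,\qquad\mathcal G_0=D_u+\varepsilon D_H+\Psi+\mu\|d\|^2,\qquad\mathcal G=\mathcal G_0+\nu\mathcal J .$$

Call a term *negligible* if its absolute value is $\lessapprox\theta\mathcal G$. We have $\varepsilon\le\nu$, $\varepsilon r\lesssim\theta\nu$ and $\varepsilon r^2\lesssim\theta^2\nu$. By (18), also $\varepsilon D_A\lesssim\theta^2\mathcal G$. Consequently the following terms are negligible:
$$\varepsilon^{5/8}D_u,\quad\varepsilon D_A,\quad\varepsilon\sqrt{D_AD_H},\quad\varepsilon^{3/2}D,\quad\varepsilon\lambda^2D',\quad\varepsilon r\mathcal J,\quad\varepsilon\sqrt{\mathcal JD'} .\tag{22}$$

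**Lemma 5.** $\mathcal G\lesssim\mathcal G_0$ *and* $\nu\mathcal N\lesssim\mathcal G_0$.

*Proof.* Since $|u|\le R$, we have $f\asymp\rho$. Where $\rho$ exceeds a large constant, $\omega(\rho-1)\lesssim\psi(fg)$. Elsewhere write
$$\rho-1=(\rho-\langle f\rangle)+\langle f-1/g\rangle+\langle1/g-F(v)\rangle .$$
By the Cauchy–Schwarz inequality, the square of the first term is $\lesssim\int G(x-X)(|u|^2-a)^2dy$. The square of the second is $\lesssim\langle\psi(fg)\rangle$. Hence
$$D_\rho\lesssim D_u+\Psi+\|g-\Gamma(v)\|^2 .$$
Lemma 3 gives $\nu\|\nabla S\|^2\lessapprox\varepsilon\lambda^2D'$. By Lemma 2, (21) and (22), $\nu(\mathcal J+\mathcal N)$ is at most $C\mathcal G_0$ plus a negligible term, which can be absorbed. ∎

We write $A\succeq A'$ if $A\ge A'+\alpha_0L_0+\alpha_1L_1$ up to negligible terms, with numbers $\alpha_0,\alpha_1$ that do not depend on the map or its lattice.

### Lower bound for the continuity term

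Since $|\nabla\hat u|\le|\nabla u|$, Lemma 1 and (11) give
$$\mathcal R\ge\operatorname{av}W(|P|^2)-\varepsilon\big(u_1^\sharp,\operatorname{div}(P/\gamma)\big)+\tfrac\mu4\|d\|^2 .$$
Here $\gamma=\sqrt{1+\lambda^2|P|^2}$ and $u_1^\sharp=\hat u^\sharp-\tilde v$. As $|W''|\le\varepsilon\lambda^2$, Lemma 3 shows that the first term is $W(a\kappa)+\varepsilon_*(\|P\|^2-a\kappa)$ up to a negligible error.

Write $\varepsilon P/\gamma=2\varepsilon_*P+\varepsilon\Xi$. Then $|\Xi|\le\lambda^2|P|\,\big||P|^2-a\kappa\big|$, so $\|\Xi\|\lessapprox\theta\lambda\sqrt{D'}$ and $\|\Xi\|_\infty\lessapprox\theta/\lambda$. By (13) and $\|\nabla u_1\|\le\|d\|/\lambda$, the contribution of $\Xi$ is
$$\lessapprox\theta\big(\varepsilon\|d\|\sqrt{D'}+\mu\|d\|^2\big)\lesssim\theta\big(\varepsilon\lambda^2D'+\mu\|d\|^2\big),$$
which is negligible. In the remaining term $-2\varepsilon_*(u_1^\sharp,\Delta\tilde v)$ we replace $\hat u^\sharp$ by $v$. By (12) the error is $\lessapprox\varepsilon r^2\|d\|^2$, again negligible.

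The function $v-\tilde v$ has spectrum outside $|\xi|\le\kappa$. Apply (14) with a rescaled kernel whose spectrum lies inside that disc. This writes $v-\tilde v=\operatorname{div}(\mathbf k*(v-\tilde v))$ with $\|\mathbf k\|_1\lesssim1/\kappa$. By (12) and (13),
$$\|v-\tilde v\|^2\lesssim\frac{\|d\|}{\lambda\kappa}\big(\|v-\tilde v\|+r\|d\|\big)+r^2\|d\|^2 .$$
Since $\lambda\kappa r\le1$, it follows that $\varepsilon\kappa^2\|v-\tilde v\|^2\lesssim\mu\|d\|^2$.

The quadratic form $\|P\|^2-2(v-\tilde v,\Delta\tilde v)$ has symbol $|\xi|^2(1-(1-\chi)^2)$. Using $a=\|v\|^2-L_0$, we conclude that
$$\mathcal R\succeq W(a\kappa)+\varepsilon_*\big(v,(q-\kappa)v\big)+\tfrac\mu8\|d\|^2,\tag{23}$$
where
$$q(\xi)=|\xi|^2\big(1-(1-\chi)^2\big)+c\kappa^2(1-\chi)^2 .$$

### Lower bound for the coverage term

We start from the identity $-\ln f=1+\ln g-fg+\psi(fg)$. The Gaussian multiplier times $K$ equals $M$, so
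$$\operatorname{av}_x\langle fg\rangle=\operatorname{av}_y\big[\langle g_*H(u)\rangle+A(u,X)\big],\qquad A(w,x)=\big\langle H^\circ(w)\,[M\Gamma^\circ(v)](x)\big\rangle .$$
Let $A_*$ be the value of $\langle F^\circ\Gamma^\circ\rangle$ at $|w|^2=a$. Since $F\Gamma=1$, we have $\langle g_*\rangle+A_*=1$. Since $g_*=1+O(\varepsilon)$, (9) and (10) give
$$\langle g_*\rangle-\langle g_*H(u)\rangle\ge\ell(|u|^2-a)+c(|u|^2-a)^2$$
for a number $\ell=O(\varepsilon\kappa)$. Put $\Theta(w,x)=\ell(|w|^2-a)-A(w,x)+A_*$. Then
$$\mathcal C\ge U(a)+\operatorname{av}_x\langle\ln g\rangle+\operatorname{av}_y\Theta(u,X)+cD_u+\Psi .\tag{24}$$

*Passing to visual space.* The Lipschitz constant of $\Theta$ in $w$ is $\lessapprox\varepsilon$ on $|w|\le R$. Also
$$|u-\hat u|\lesssim r^{-3}(|u|^2-a)^2\le\varepsilon^{-3/8}(|u|^2-a)^2 .$$
Replacing $u$ by $\hat u$ in $\Theta$ therefore costs $\lessapprox\varepsilon^{5/8}D_u$.

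For $|w|\le r$ we have $|H^\circ(w)|\lesssim r$ and $|\Theta|\lessapprox\varepsilon r$. The identity
$$A(v(x),x)=\langle F^\circ(v)\Gamma^\circ(v)\rangle+\langle H^\circ(v)\,\mathcal M\Gamma^\circ(v)\rangle\tag{25}$$
and Lemma 4 give $\|\Theta(v,\cdot)\|\lessapprox\varepsilon\sqrt{D'}$. By (11),
$$\operatorname{av}_y\Theta(\hat u,X)-\operatorname{av}_x\Theta(v,x)=\operatorname{av}_y\big[\Theta(\hat u,X)-J\,\Theta(v(X),X)\big].$$
On $\Omega$ the integrand is $(1-J)\Theta(v(X),X)$. The difference is therefore $\lessapprox\varepsilon\sqrt{\mathcal JD'}+\varepsilon r\mathcal J$ in absolute value. By (22), we may replace $\operatorname{av}_y\Theta(u,X)$ in (24) by $\operatorname{av}_x\Theta(v,x)$.

*Local terms.* Since $F$ and $g$ are close to $1$,
$$\ln g\ge-\ln F(v)+F(v)\,(g-\Gamma(v))-(g-\Gamma(v))^2 .$$
Insert (21) and (25). The terms without multipliers, together with $U(a)$, form the mean of a function of $|v|^2$. This function equals $\mathcal C_{\rm st}(a,\kappa)$ at $a$ and has second derivative $O(\varepsilon)$. Its mean is therefore $\succeq\mathcal C_{\rm st}(a,\kappa)$.

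*Nonlocal terms.* With all functions evaluated at $v$, the other terms are
$$-(H^\circ,\mathcal M\Gamma^\circ)+(F^\circ,\mathcal K\Gamma^\circ)-\|\mathcal K\Gamma^\circ\|^2 .$$
Insert (19) and use Lemma 4. Up to a multiple of $L_1$ and an error $\lessapprox t^3D$, this equals
$$t\,\big(H^{(1)},(M-t)H^{(1)}\big)+t^2\big(H^{(1)},K(1-K)H^{(1)}\big).$$
The second term is nonnegative. In the first, use
$$H^{(1)}(v,s)=\frac{2I_1(|s|\sqrt a)}{\sqrt a\,I_0(|s|\sqrt a)}\;v\cdot e^{i\varphi}+O\big(\big||v|^2-a\big|\big)$$
and $|M-t|\lessapprox t\min\{\big||\xi|^2-\kappa\big|,1\}$. The first term becomes $2t^2V(a,0)\,(v,(M/t-1)v)$, with an error $\lessapprox\varepsilon(D_A+\sqrt{D_AD_H})$.

By (9) and Lemma 4 for $Q_1=Q_2=w\cdot e^{i\varphi}$, we may replace $t^2V(a,0)$ by $\varepsilon_*$. This adds a multiple of $L_1$ and an error $\lessapprox\varepsilon^2D$. We have shown
$$\mathcal C\succeq\mathcal C_{\rm st}(a,\kappa)+2\varepsilon_*\big(v,(M/t-1)v\big)+cD_u+\Psi .\tag{26}$$

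### Minimal energy and optimal maps

Add (23) and (26). The resulting quadratic form has symbol $\varepsilon_*$ times
$$q-\kappa+2(M/t-1).$$
For $|\xi|\le\kappa$, put $b=|\xi|^2-\kappa\ge-\kappa$. By (20) this expression is at least
$$\min\{b+2e^{-b/2}-2,\ \kappa-2\}\gtrsim\min(b^2,1).$$
For $|\xi|\ge\kappa$ it is at least $c\kappa^2-\kappa-2\ge1$. So the form is $\gtrsim\varepsilon D_H$.

By Lemma 5, the negligible terms can now be absorbed. We obtain
$$\mathcal E\ge E_{\rm st}(a,\kappa)+\alpha_0L_0+\alpha_1L_1+c\,\mathcal G,$$
with $\alpha_0,\alpha_1$ independent of the map.

Apply this to relaxed stripes with parameters $(a',\kappa')$ near $(a,\kappa)$. For them $L_0=a'-a$ and $L_1=a'(\kappa'-\kappa)$. Since $(a,\kappa)$ is a critical point of $E_{\rm st}$ and $a>0$, both coefficients must vanish. Hence
$$\mathcal E\ge E_{\rm st}(a,\kappa)+c\,\mathcal G .\tag{27}$$

For fixed retinotopy the same argument applies directly to $u\in H^1$. In that case $\lambda=0$, $v=\hat u$ and $\mathcal J=0$. The terms with $d$ are omitted, and (23) holds with $q=|\xi|^2$.

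Theorem 1 and (27) give $E_*=E_{\rm st}(a,\kappa)=\min E_{\rm st}$, and also the upper bound in (c).

*Equality.* A sheared map of energy $E_*$ is a minimizer for its lattice and mean gradient. Its Euler–Lagrange equations express $\Delta u$ and $\Delta X$ as bounded functions. So it is $C^1$, and (27) gives $\mathcal G=0$.

In particular $|u|^2=a<R^2$, so the initial projection did not change $u$. From $\mathcal J=0$ we get $J=1$. Thus $X$ is a covering of degree one, hence a diffeomorphism, and $u=v\circ X$.

From $D_H=0$ we get $(\Delta+\kappa)v=0$. Writing $v=\sqrt a\,e^{i\phi}$ gives $\Delta\phi=0$ and $|\nabla\phi|^2=\kappa$. The field $\nabla\phi$ is periodic and harmonic, so it is a constant $k$. This proves (b) and the uniqueness in (a).

For $\mu<\infty$, the matrix $S^2=I+\lambda^2a\,k\otimes k$ is now constant. Since $d=0$, the map $SX$ is holomorphic. Its derivative is periodic, so $X$ is affine and $\bar B^TS^2\bar B$ is a multiple of $I$. The map is therefore a relaxed stripe pattern. As $S^2$ is not a multiple of $I$, we have $\bar B\ne I$.

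*Finite size.* Constants may now depend on all parameters. Take a smooth periodic map with lattice $L\mathbb Z^2$ and energy $E_*+\delta$. By (27), (18) and Lemma 5, each of $\mathcal N$, $\mathcal J$, $D$ and $\|d\|^2$ is at most $C\delta$.

Averaging $\delta_lB$ over $l$ in a period cell gives $\|B-I\|^2\le CL^2\delta$. Since $|S(X)^-|\le d+C|B-I|$, formula (11) yields $\|S^-\|^2\le CL^2\delta$.

On the other hand, $|S^-|$ is comparable to the difference of the two eigenvalues of $PP^T$. That difference is $\kappa|\tilde v|^2+O(|\Sigma|)$. By Lemma 3, $\|S^-\|\ge c-C\sqrt\delta$. The two estimates give $\delta\ge cL^{-2}$, which completes the proof of Theorem 2. ∎
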